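\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\pr}[1]{\Pr\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{mechanism}{Mechanism}
\newtheorem{privacytest}{Privacy Test}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Differential Privacy\\
for Plausibly Deniable Data Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic record derived from a real one can expose its source.
Bindschaedler, Shokri, and Gunter guard against this by releasing a
synthetic record only when many real records were about equally likely to
produce it. Their main theorem gives a differential privacy bound for this
mechanism when Laplace noise is added to the required number of records.

This paper gives a short, self-contained proof of that theorem. We fix the
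value of the noise, and compare the test on one dataset with the test on
its neighbor at a threshold lower by one. The proof then consists of one
counting lemma and one change of variable. It gives the same $\varepsilon$
and half the $\delta$, and it also covers the replacement of a record.
\end{abstract}

\section{Introduction}

Organizations that cannot share their data often wish to share synthetic
records instead. One way to make a realistic record is to pick a real one,
called the \emph{seed}, and transform it at random. The danger is that the
result may point back to its seed.

Bindschaedler, Shokri, and Gunter~\cite{bsg} address this with a test of
\emph{plausible deniability}. The test counts the input records that would
have produced the candidate with roughly the same probability as the seed,
and discards the candidate if the count is below a threshold. They prove
that, with a noisy threshold, the released record obeys the inequality of
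$(\varepsilon,\delta)$-differential privacy~\cite{dr}, whatever the
generative model.

Their proof averages over the noise first. This gives each group of similar
seeds its own probability of passing, so small and large groups need
different estimates. The small groups leave an additive error for every
possible output, and these errors must then be summed. The argument takes
four lemmas, a corollary, and a final summation~\cite[Appendix~C]{bsg}.

In this paper we average over the noise last, as is done in the analysis of
the sparse vector technique~\cite{dr,lsl}. At a fixed threshold each seed
either passes or fails, and comparing two datasets comes down to comparing
two sets of seeds. Unless the threshold is very low, this comparison has no
additive error at all.

\smallskip
\noindent\textbf{Contributions.} We prove Theorem~1 of~\cite{bsg} for its
whole range of parameters, using no earlier result. The same argument
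halves $\delta$ and treats the addition, deletion, and replacement of a
record together. The complete proof is Appendix~\ref{app:proof}.

\section{Plausible Deniability}\label{sec:pd}

This section recalls the mechanism of~\cite{bsg}, with the threshold made
an explicit parameter, and states the theorem.

Records belong to a discrete universe $\U$. A dataset is a finite
collection of records, in which repeated records count as distinct members.
A generative model turns a seed $s$ into the record $y\in\U$ with
probability $p_s(y)$. Fix $\gamma>1$. The \emph{partitions} of a dataset
$D$ with respect to $y$ are the disjoint sets
\[
  C_i(D,y)=\{s\in D:\ \gamma^{-i-1}<p_s(y)\le\gamma^{-i}\},
  \qquad i=0,1,2,\dots
\]
Within a partition, the values $p_s(y)$ differ by a factor of at most
$\gamma$. A record with $p_s(y)=0$ lies in no partition.

\begin{mechanism}[$\F_x$, for a real threshold $x$]\label{mech}
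On input $D$:
\begin{enumerate}[noitemsep]
  \item Draw a seed $d$ uniformly from $D$.
  \item Draw a candidate $y$ with probability $p_d(y)$.
  \item Output $y$ if $(D,d,y)$ passes Privacy Test~\ref{test}, and output
        nothing if it fails.
\end{enumerate}
\end{mechanism}

\begin{privacytest}[Threshold $x$]\label{test}
The triple $(D,d,y)$ passes exactly when $d$ lies in a partition $C_i(D,y)$
with at least $x$ records.
\end{privacytest}

\subsection{Relationship with Differential Privacy}

Fix an integer $k\ge1$ and a real number $\varepsilon_0>0$. The noisy
threshold $\tilde k=k+\mathrm{Lap}(1/\varepsilon_0)$ has density
\[
  h(x)=\frac{\varepsilon_0}{2}\,e^{-\varepsilon_0|x-k|}.
\]
Let $\F$ be the mechanism that draws $\tilde k$ and runs $\F_{\tilde k}$.
This is Mechanism~1 with Privacy Test~2 in~\cite{bsg}. There the noise is
drawn after the seed and the candidate, but it is independent of both, so
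the order does not matter.

We call two datasets \emph{neighbors} if one is obtained from the other by
adding, deleting, or replacing one record.

\begin{theorem}[Differential Privacy of $\F$]\label{thm:dp}
Let $D$ and $D'$ be neighbors with at least $k$ records each, and let $t$
be an integer with $1\le t<k$. Put
$\varepsilon=\varepsilon_0+\ln(1+\gamma/t)$ and
$\delta=e^{-\varepsilon_0(k-t)}$. Then every $Y\subseteq\U$ satisfies
\[
  \pr{\F(D')\in Y}\le e^{\varepsilon}\,\pr{\F(D)\in Y}+\frac{\delta}{2}.
\]
\end{theorem}

Theorem~1 of~\cite{bsg} is this statement for additions and deletions, with
$\delta$ in place of $\delta/2$.

The proof is in Appendix~\ref{app:proof}, and its idea is as follows.
Suppose the threshold exceeds $t$, which fails with probability $\delta/2$.
Move from $D'$ to $D$ and lower the threshold by one, which costs a factor
$e^{\varepsilon_0}$. Every seed that passed before still passes, except for
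at most one record that is missing from $D$. If that record passed, then so
did $t$ others with similar probabilities, so losing it costs a factor of
at most $1+\gamma/t$.

\section{Related Work}

The mechanism and the theorem are due to Bindschaedler, Shokri, and
Gunter~\cite{bsg}. Two elementary estimates that we use also occur in their
proof. One bounds the weight of a record by $\gamma/t$ times that of $t$
others in its partition (their Lemma~4). The other bounds the ratio of the
dataset sizes (their Lemma~5). Each takes a line, and we derive both where
they are needed.

Conditioning on a noisy threshold and shifting it is the standard way to
analyze the sparse vector technique of Dwork et al.~\cite{dnrrv}. See Dwork
and Roth~\cite{dr} and, for the form closest to ours, Lyu, Su, and
Li~\cite[Lemma~1]{lsl}. Charging an unlikely value of the noise to $\delta$
is also standard. What we add is Lemma~\ref{lem:shift}, which lets these two
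devices be applied to the whole synthesis mechanism, including its
data-dependent choice of a candidate.

Several later works use the framework. Mei and Ye~\cite{my} describe the
mechanism without proving the theorem. The analysis of Ma, Wu, and
Yan~\cite{mwy} keeps the noise-averaged quantities of~\cite{bsg} and the
split into small and large partitions. Bindschaedler's
dissertation~\cite{thesis} develops seed-based synthesis further, and Bao
et al.~\cite{bao} use a related test in stochastic gradient descent. We have
not examined the proofs in these last two works. We know of no earlier proof
of the theorem along the lines given here.

\section{Discussion}

The order of averaging removes most of the steps in~\cite[Appendix~C]{bsg}.
We need no passing probabilities for individual partitions, and hence no
decomposition or ratio bound for them (Lemmas~2 and~3 there). We need no
estimate for small partitions (part of Lemma~4), because at a threshold
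above $t$ they never pass. We also need no error term depending on the
output (Lemma~5), no division of $Y$ into two classes, and no double sum to
collect the errors. The additive term is the probability of the single
event $\tilde k\le t$, which involves neither the data nor the output.

As in~\cite{bsg}, the theorem concerns one run of the mechanism and sets $Y$
of records. It does not extend to the event that nothing is released. To see
this, let all $n\ge k$ records of $D$ generate one record $a$ with
certainty, and form $D'$ by adding a record that always generates $b\ne a$.
Nothing is released with probability $\frac12e^{-\varepsilon_0(n-k)}$ on
$D$, and with probability at least $\frac{1}{2(n+1)}$ on $D'$. For $n=1000$,
$k=50$, $t=10$, $\gamma=4$, and $\varepsilon_0=1$, these values violate the
$(\varepsilon,\delta)$ inequality.

\section{Conclusions}

The privacy theorem for plausibly deniable synthesis follows from one
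property of the deterministic test: lowering the threshold by one makes up
for a change of one record, up to a factor $1+\gamma/t$. The noise serves
only to hide this shift.

\begin{thebibliography}{9}
\small

\bibitem{bao}
W.~Bao, S.~Jin, H.~Abdullah, A.~Nascimento, V.~Bindschaedler, and Y.~Cai.
Deep learning with plausible deniability. In \emph{NeurIPS}, 2025.

\bibitem{thesis}
V.~Bindschaedler. \emph{Privacy-preserving seedbased data synthesis}.
PhD thesis, University of Illinois at Urbana-Champaign, 2018.

\bibitem{bsg}
V.~Bindschaedler, R.~Shokri, and C.~A. Gunter. Plausible deniability for
privacy-preserving data synthesis (extended version). arXiv:1708.07975, 2017.

\bibitem{dnrrv}
C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan. On the
complexity of differentially private data release: efficient algorithms and
hardness results. In \emph{STOC}, 2009.

\bibitem{dr}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy.
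\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{lsl}
M.~Lyu, D.~Su, and N.~Li. Understanding the sparse vector technique for
differential privacy. arXiv:1603.01699, 2016.

\bibitem{mwy}
B.~Ma, J.~Wu, and W.~Q. Yan. REAEDP: Entropy-calibrated differentially
private data release with formal guarantees and attack-based evaluation.
arXiv:2603.13709, 2026.

\bibitem{my}
S.~Mei and Z.~Ye. Plausible deniability for privacy-preserving data
synthesis. arXiv:2212.06604, 2022.

\end{thebibliography}

\appendix
\section{Proof: Differential Privacy of the Mechanism}\label{app:proof}

Let $D$, $D'$, and $t$ be as in Theorem~\ref{thm:dp}. Either dataset may be
the larger one. We first compare the two at fixed thresholds.

\begin{lemma}[Shifting the Threshold]\label{lem:shift}
For every real $x>t$ and every $y\in\U$,
\[
  \pr{\F_x(D')=y}\le\Bigl(1+\frac{\gamma}{t}\Bigr)\pr{\F_{x-1}(D)=y}.
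\]
\end{lemma}

\begin{proof}
Let $A'$ be the union of the partitions $C_i(D',y)$ with at least $x$
records, and let $A$ be the union of the partitions $C_i(D,y)$ with at least
$x-1$ records. These are the seeds that pass. So, writing
$p(S)=\sum_{s\in S}p_s(y)$, the two probabilities are $p(A')/|D'|$ and
$p(A)/|D|$. Each partition loses at most one record in going from $D'$ to
$D$, and therefore
\[
  A'\cap D\subseteq A.
\]

If $A'\subseteq D$, then $p(A')\le p(A)$, and the claim follows from
$|D|/|D'|\le1+1/k\le1+\gamma/t$.

Otherwise $A'$ contains the one record $d'$ of $D'$ that is not in $D$, and
$|D'|\ge|D|$. Since $x>t$, the partition of $d'$ has at least $t$ other
records $s$. They lie in $A'\cap D\subseteq A$, and each has
$p_s(y)\ge p_{d'}(y)/\gamma$. Hence $p_{d'}(y)\le(\gamma/t)\,p(A)$, and
\[
  \frac{p(A')}{|D'|}\le\frac{p(A)+p_{d'}(y)}{|D|}
  \le\Bigl(1+\frac{\gamma}{t}\Bigr)\frac{p(A)}{|D|}. \qedhere
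\]
\end{proof}

It remains to average over the threshold.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
The density of $\tilde k$ satisfies $h(x)\le e^{\varepsilon_0}h(x-1)$ by the
triangle inequality, and
$\pr{\tilde k\le t}=\frac12e^{-\varepsilon_0(k-t)}=\delta/2$ because $t<k$.
Conditioning on $\tilde k$ and summing Lemma~\ref{lem:shift} over $y\in Y$
gives
\begin{align*}
  \pr{\F(D')\in Y}
  &\le \pr{\tilde k\le t}+\int_t^\infty h(x)\,\pr{\F_x(D')\in Y}\,dx\\
  &\le \frac{\delta}{2}+e^{\varepsilon_0}\Bigl(1+\frac{\gamma}{t}\Bigr)
       \int_{-\infty}^{\infty}h(x-1)\,\pr{\F_{x-1}(D)\in Y}\,dx\\
  &= \frac{\delta}{2}+e^{\varepsilon}\,\pr{\F(D)\in Y}. \qedhere
\end{align*}
\end{proof}

\end{document}
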